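# Near-optimal Online Influence Maximization with Node-Level Feedback: Weighting Each Node's Bellman Residual by Its Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online influence maximization*, a learner repeatedly seeds $k$ nodes of a network with unknown edge weights and tries to maximize the size of the resulting cascades. Usually it sees when each node becomes active, but not which neighbor was responsible. For the linear threshold model with this *node-level feedback*, the best known worst-case regret over $T$ rounds is $\widetilde O(n^{7/2}\sqrt{mT})$ on graphs with $n$ nodes and $m$ edges. The correct dependence on the size of the graph has remained open.

We view a cascade as a finite-horizon Markov process and apply the variance-weighted regression of Bellman residuals used in offline reinforcement learning. The resulting algorithm, *variance-aware nodewise elimination* (VANE), has regret $\widetilde O(n\sqrt{mT})$ for every budget, plus a term polynomial in $n$ and $\log T$. We also prove a lower bound $\Omega(n^{3/2}\sqrt T)$ on graphs with at most $3n$ edges, for every $2\le k\le n/16$. Up to logarithms, this determines the minimax regret on sparse graphs once $T$ is polynomially large. The leading term of the upper bound carries over to the independent cascade model. Our results are statistical: VANE does not run in polynomial time.

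## 1 Introduction

*Influence maximization* (Kempe et al., 2003) asks for $k$ seed nodes whose activation spreads to as many nodes as possible. Its two standard diffusion models are the *linear threshold* (LT) and *independent cascade* (IC) models. When the edge weights are unknown, they have to be learned from the cascades the learner starts. Much of the theory assumes that the outcome of every attempted edge is visible. Activation times are far easier to record, and in the LT model, where neighbors act jointly, they are the natural observation.

Regret of order $\sqrt T$ is attainable with this feedback (Li et al., 2020; Zhang et al., 2022), but two issues are unresolved.

- The dependence on the graph is large. With $O(n)$ edges the LT guarantee is $\widetilde O(n^4\sqrt T)$, and we know of no lower bound close to it.
- The role of the budget is unclear. There are about $n^k$ seed sets, and simultaneous seeds hide each other's effects, so one might expect regret to grow with $k$.

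This paper addresses the following question.

<p align="center"><b><i>What is the minimax regret of influence maximization when only node activations are observed?</i></b></p>

### 1.1 Related works

**Node-level feedback.** The closest work is Li et al. (2020). Their LT-LinUCB runs an unweighted linear regression at each node, and its graph-dependent bound is $\widetilde O(n^{7/2}\sqrt{mT})$ in the worst case. For the IC model, Zhang et al. (2022) obtain $\widetilde O(n^{7/2}\sqrt T/\gamma)$, where $\gamma$ lower bounds the probability that a node resists all of its in-neighbors. Feng and Chen (2023) use related tools for causal bandits on acyclic graphs.

**Other feedback models.** Wen et al. (2017) and Wang and Chen (2017) study the IC model with edge-level feedback. The latter obtain $\widetilde O(nm\sqrt T)$. Liu et al. (2022) use variance information in edge-level problems. Vaswani et al. (2017) optimize a surrogate objective from pairwise feedback.

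**Variance-aware studies.** Our starting point is Yin et al. (2022). They estimate the conditional variance of the value function in a linear MDP and use it to reweight Bellman residuals, building on Zhou et al. (2021) and Min et al. (2021). Sadeh et al. (2020) use variance bounds for the spread to limit the number of full simulations needed for influence maximization.

**Other borrowed tools.** We use phased elimination with optimal design and the multi-task lower-bound argument (see Lattimore and Szepesvári, 2020), Le Cam's one-step correction of a pilot estimator, an argument in the style of Efron and Stein (1981), and the cut-and-paste inequalities of Bar-Yossef et al. (2004).

### 1.2 Our contribution

VANE improves the leading term of the worst-case LT regret by a factor $n^{5/2}$ (Theorem 3.2). It also removes $1/\gamma$ from the leading term for the IC model (Theorem 3.3). On acyclic graphs, a variant has a leading term independent of the number of edges (Theorem 3.4). Theorem 3.5 shows that the LT rates are optimal on sparse graphs for every $2\le k\le n/16$, and on acyclic graphs of any density for fixed $k\ge2$. For general dense graphs a factor $\sqrt{m/n}$ remains.

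## 2 Preliminaries

### 2.1 Problem settings

**The linear threshold model.** The known directed graph has $n\ge2$ nodes and $m$ edges, with no loops, parallel edges or isolated nodes. Node $v$ has in-degree $d_v$ and can reach $n_v$ nodes, counting itself. Put
$$\Gamma=\sum_v d_vn_v\le nm.$$
The weight set $\mathcal W$ consists of nonnegative edge weights with $\sum_uw_{uv}\le1$ for each $v$. We write $w_v\in\mathbb R^{d_v}$ for the weights into $v$. We also write $w_{\bot v}=1-\sum_uw_{uv}$ and $w_v(B)=\sum_{u\in B}w_{uv}$.

Each node draws an independent uniform threshold in $(0,1]$. Start from $A_{-1}=\emptyset$ and $A_0=S$. The set $A_{h+1}$ consists of $A_h$ and all nodes $v$ whose threshold is at most $w_v(A_h)$. The *cascade* is $c=(A_0,A_1,\dots)$, its final set is $A$, and its law is $P^S_w$. The *spread* is $\sigma_w(S)=\mathbb E^S_w|A|$.

Let $B_v(c)=A_h\setminus A_{h-1}$ if $v$ joins at step $h+1$. If $v$ never joins, let $B_v(c)$ consist of $\bot$ and the nodes outside $A$. Then
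$$P^S_w(c)=\prod_{v\notin S}w_v(B_v(c)).\tag{1}$$
The same law arises if each $v$ independently picks one *parent* $u$ (possibly $\bot$) with probability $w_{uv}$, and non-seeds activate one step after their parents (Kempe et al., 2003). In this description $A=A(S)$ is the set reachable from $S$ along the picked edges.

**Online learning setting.** The true weights $w^\star$ are unknown. In round $t\le T$ the learner chooses a nonempty set $S_t$ of at most $k\le n$ nodes and observes an independent cascade. Write $\sigma=\sigma_{w^\star}$ and
$$\mathrm{OPT}=\max_{|S|\le k}\sigma(S)\in[k,n],\qquad \mathrm{gap}(S)=\mathrm{OPT}-\sigma(S),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathrm{gap}(S_t).$$
We use the Hellinger distance $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and abbreviate $\mathsf H_S(w,w')=\mathsf H(P^S_w,P^S_{w'})$. The notation $\widetilde O$ hides logarithmic factors.

### 2.2 Value functions, residuals and variances

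**Trials.** We reveal a cascade one bit at a time. At step $h$, go in a fixed order through the nodes $v\notin A_h$ that have an in-neighbor in $A_h\setminus A_{h-1}$, and reveal $Y=\mathbf 1\{v\in A_{h+1}\}$. This is a *trial of $v$*. Given the history $\mathfrak h$ of earlier trials, it succeeds with probability
$$p^w(\mathfrak h)=\frac{w_v(A_h\setminus A_{h-1})}{1-w_v(A_{h-1})},\qquad 0/0:=0.$$
Node $v$ has at most $d_v$ trials. Each of them asks a question about the parent of $v$ only, so the parents remain independent given any history.

**Bellman residuals.** Set $V^w=|A|$ on complete histories, and otherwise
$$V^w(\mathfrak h)=p^w(\mathfrak h)V^w(\mathfrak h,1)+(1-p^w(\mathfrak h))V^w(\mathfrak h,0).$$
With $\kappa^w(\mathfrak h)=V^w(\mathfrak h,1)-V^w(\mathfrak h,0)\in[-n,n]$, the Bellman residual of a trial is $V^w(\mathfrak h,Y)-V^w(\mathfrak h)=\kappa^w(Y-p^w)$. The *residual of node $v$* is
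$$Z^w_v(c)=\sum_{\text{trials of }v}\kappa^w(Y-p^w).$$
For every cascade,
$$|Z^w_v|\le nd_v,\qquad \sum_vZ^w_v=|A|-\sigma_w(S).\tag{2}$$
Under $P^S_w$ the $Z_v^w$ are centered and uncorrelated, because they collect disjoint increments of one martingale.

**Features and variances.** By (1), $\sigma_w(S)$ is affine in each $w_v$. Define
$$\phi_v(S)=\nabla_{w_v}\sigma_w(S),\qquad s_v^2(S)=\mathbb E^S_w[(Z^w_v)^2]+1/n.$$
A *design* on a family $\mathcal F$ of seed sets is a distribution $\mu$ on $\mathcal F$ with full support. With $^+$ denoting the pseudoinverse, put
$$\Lambda_v=\mathbb E_{S'\sim\mu}\frac{\phi_v(S')\phi_v(S')^\top}{s_v^2(S')},\qquad u_v(S)=\phi_v(S)^\top\Lambda_v^+\phi_v(S),$$
$$U_{w,\mu}(S)=\sum_vu_v(S),\qquad \mathcal V_w(\mathcal F)=\inf_\mu\max_{S\in\mathcal F}U_{w,\mu}(S).$$

## 3 Algorithm

Near a good pilot estimate the spread is almost linear in the $m$ weights. This suggests regressing the cascade size on the gradient of the spread, but the usual analysis of that method loses a factor in the budget.

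**Example 3.1.** Suppose the linearization were exact. We would have a linear bandit of dimension $m$, with up to $n^k$ arms and noise of size $n$. The standard bound for phased elimination is then $\widetilde O(n\sqrt{kmT})$.

**Motivation.** Identity (2) splits the noise into one uncorrelated piece per node. We will see that the variance of the piece belonging to $v$ is at most $n_v$ times the gain from adding $v$ as a seed. At an optimal seed set this gain is at most $\mathrm{OPT}/k$. An estimator that tracks the variance of each node therefore gains a factor $1/k$, which cancels the factor $k$ from the number of seed sets.

### 3.1 Variance-Aware Nodewise Elimination

Each phase uses two separate samples. The first gives a pilot model, from which we compute value functions and variances. The second is used for the weighted regression. Let $\mathcal G\subset\mathcal W$ be the set of weights that are multiples of $1/(n^2T)$.

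---

**Algorithm 1: Variance-Aware Nodewise Elimination (VANE)**

Let $\mathcal F$ be the family of all feasible seed sets and $K=\lceil8\log(n^kT^2)\rceil$. For $\epsilon=n/2,n/4,\dots$, run the following phase. Stop as soon as $T$ rounds have been used.

1. **Parameters.** Set $\rho=\epsilon/(24n^3m)$, $\eta=\rho/(32m)^2$ and $\mathcal C=\mathcal W$.
2. **Pilot.** While some $S\in\mathcal F$ and $w',w''\in\mathcal C$ have $\mathsf H^2_S(w',w'')>\rho$:
   - play $S$ for $N_0=\lceil(2/\eta)\log(2T^2|\mathcal G|)\rceil$ rounds;
   - let $\bar w\in\mathcal G$ maximize the likelihood of this batch;
   - keep in $\mathcal C$ only the $w'$ with $\mathsf H_S^2(w',\bar w)\le\eta$.

   If $\mathcal C$ becomes empty, play arbitrarily from then on.
3. **Design.** Set $\widehat{\mathcal V}=1+\inf_{w'\in\mathcal C}\mathcal V_{w'}(\mathcal F)$. Choose $\hat w\in\mathcal C$ and a design $\mu$ with $\max_{S\in\mathcal F}U_{\hat w,\mu}(S)\le\widehat{\mathcal V}$. Compute $Z_v,\phi_v,s_v,\Lambda_v$ at $\hat w$.
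4. **Weighted regression.** Play $N=\lceil32\widehat{\mathcal V}(1+n\epsilon)/\epsilon^2\rceil$ independent sets $S_i\sim\mu$, observe the cascades $c_i$, and set
$$\hat x_v=\Lambda_v^+\,\frac1N\sum_{i=1}^N\frac{\phi_v(S_i)\,Z_v(c_i)}{s_v^2(S_i)}.$$
   Repeat this $K$ times. Let $\hat\sigma(S)$ be the median of the $K$ values of $\sigma_{\hat w}(S)+\sum_v\phi_v(S)^\top\hat x_v$.
5. **Elimination.** Keep in $\mathcal F$ the sets with $\hat\sigma(S)\ge\max_{\mathcal F}\hat\sigma-2\epsilon$.

---

### 3.2 Main result

The proofs for this subsection are in Appendix B.

**Theorem 3.2.** *For every graph, every budget $k$ and all LT weights, VANE satisfies*
$$\mathrm{Reg}_T\le O\Big(\sqrt{\Gamma\cdot\mathrm{OPT}\cdot T\log(nT)}\Big)+\widetilde O(n^3m^5).$$
*In particular, the leading term is $O\big(n\sqrt{mT\log(nT)}\big)$.*

**Comparing to Li et al. (2020).** The worst-case leading term is smaller by $n^{5/2}$. Their algorithm calls an oracle that optimizes jointly over seed sets and weights, and their regret is scaled by its approximation ratio. We compete with the exact optimum and place no limit on computation.

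**Comparing to Yin et al. (2022).** Step 4 is their reweighting, with nodes in place of time steps. They learn the weights under a minimum-eigenvalue condition. No such condition is available here, because near-optimal seed sets may never reveal some directions. Step 2 instead learns the cascade laws of the surviving sets only. Since our problem is online, elimination replaces their pessimistic penalty.

**Adaptive characterization.** The bound improves when the optimal spread is small, or when nodes of large in-degree reach few others. If all edges go from one side of a bipartite graph to the other, then $\Gamma=m$ and the leading term is $\widetilde O(\sqrt{m\,\mathrm{OPT}\,T})$.

**Independent cascades.** In the IC model each edge is live independently with probability $w_{uv}$, and activation moves along live edges one step at a time.

**Theorem 3.3.** *Consider the IC model with node-level feedback. Assume, as Zhang et al. (2022) do, that $\prod_u(1-w^\star_{uv})\ge\gamma$ for all $v$, with $\gamma>0$ known. With the changes in Appendix B.6, VANE satisfies*
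$$\mathrm{Reg}_T\le O\Big(\sqrt{\Gamma\cdot\mathrm{OPT}\cdot T\log(nT)}\Big)+\widetilde O(n^5m^5/\gamma^4).$$

This leading term is also smaller than the $\widetilde O(nm\sqrt T)$ that Wang and Chen (2017) obtain with edge-level feedback.

### 3.3 VANE-Acyclic: Removing the dependence on the number of edges

We return to the LT model. On an acyclic graph, the final set $A$ can be revealed in topological order. Each non-seed $v$ with $d_v\ge1$ then has one trial, with success probability $w_v(A)$. VANE-Acyclic is Algorithm 1 with these trials and with $c=A$ as the observation.

**Theorem 3.4.** *On an acyclic graph, VANE-Acyclic uses only the final sets and satisfies both the bound of Theorem 3.2 and*
$$\mathrm{Reg}_T\le O\big(kn^{3/2}\sqrt{T\log(nT)}\big)+\widetilde O(n^3m^5).$$

The proof is in Appendix C. The next theorem, proved in Appendix D, shows that the exponent $3/2$ cannot be lowered.

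**Theorem 3.5 (Minimax lower bound).** *Let $2\le k\le n/16$ and $T\ge n^7$. There is an acyclic graph with $n$ nodes and at most $3n$ edges on which every learner with node-level feedback has, for some LT weights,*
$$\mathrm{Reg}_T\ge n^{3/2}\sqrt T/15000.$$

Thus, for $T\ge n^{13}$ and every such $k$, the minimax regret over graphs with $O(n)$ edges is $\widetilde\Theta(n^{3/2}\sqrt T)$. The same rate holds over all acyclic graphs when $k\ge2$ is fixed.

## 4 Proof Overview

By (2), the error of the pilot's prediction is exactly $\sum_v\mathbb E_{w^\star}Z_v$. Each summand is linear in $w^\star_v-\hat w_v$, up to an error proportional to the *squared* Hellinger distance between the true and pilot cascade laws (Lemma B.2). A volume argument shows that this squared distance can be made of order $\epsilon$ on all surviving sets in $\mathrm{poly}(n)/\epsilon$ rounds (Lemma B.1). The pilot therefore contributes only to the additive term.

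The weighted estimator has variance of order $\mathcal V_{w^\star}(\mathcal F)$ (Lemma B.4). In general this is at most of order $\Gamma\,\mathrm{OPT}/k$ near the optimum (Lemmas B.3 and B.5). On acyclic graphs, all node features are multiples of restrictions of one $n$-dimensional vector. Variance weighting removes the unequal multiples, and a total-variance identity gives $\mathcal V_w\le7kn^3$.

The lower bound hides $k-1$ bandit problems in the weights into one influential node, and arranges the timing so that activation times reveal little more than bandit feedback.

## 5 Discussion and Conclusion

Variance-weighted regression of Bellman residuals gives the minimax regret for LT influence maximization on sparse graphs. Up to logarithms, the rate is the same for all budgets $2\le k\le n/16$.

Several questions remain. Over all graphs on $n$ nodes, our bounds only place the regret between $n^{3/2}\sqrt T$ and $n^2\sqrt T$. We prove no lower bound for the IC model. The additive terms are large, so the improvement concerns polynomially large $T$. Finally, exact influence maximization is NP-hard, and it would be interesting to attain these rates for scaled regret with a standard approximation oracle.

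# Appendix

## A Notation List

| Symbol | Meaning |
|---|---|
| $d_v,\ n_v,\ \Gamma$ | in-degree, number of reachable nodes, $\sum_vd_vn_v$ |
| $Z_v,\ \phi_v,\ s_v^2$ | residual, feature and regularized variance of node $v$ |
| $\mathcal V_w(\mathcal F)$ | best worst-case prediction variance over designs on $\mathcal F$ |
| $\epsilon,\ \rho,\ \eta$ | accuracy of a phase, of its pilot, and of one pilot batch |
| $\psi(a,z)$ | $z^2/(a+\lvert z\rvert)$, with $\psi(0,0)=0$ |

## B Proofs in Section 3.2

### B.1 The pilot

Call a pilot batch *good* if $\mathsf H_S^2(w^\star,\bar w)\le\eta$.

**Lemma B.1.** *Each completed batch is good with conditional probability at least $1-T^{-2}$. If all batches of a phase are good, there are at most $m\log_2(n/\eta)$ of them. In that case, when step 2 ends, $w^\star\in\mathcal C$ and $\mathsf H^2_S(w^\star,w')\le\rho$ for all $S\in\mathcal F$ and $w'\in\mathcal C$.*

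*Proof.* **Step 1: one batch.** Let $\zeta=1/(nT)$. For each $v$, round the at most $n$ numbers $(1-\zeta)w^\star_{uv}$, including $u=\bot$, up to multiples of $1/(n^2T)$. Their sum is at most one. Give the remainder to $\bot$.

By (1), the resulting $\tilde w\in\mathcal G$ has $P^S_{\tilde w}\ge(1-\zeta)^nP^S_{w^\star}$. A completed batch has $N_0\le T$, so the likelihood ratio of $\bar w$ against $w^\star$ is at least $(1-\zeta)^{nT}\ge1/4$.

Fix $w'\in\mathcal G$ with $\mathsf H_S^2(w^\star,w')>\eta$. The square root of its likelihood ratio has mean at most $(1-\eta/2)^{N_0}$. By Markov's inequality, the ratio reaches $1/4$ with probability at most $2e^{-N_0\eta/2}\le1/(T^2|\mathcal G|)$. A union bound proves the first claim. Good batches never remove $w^\star$, so the last claim follows from the stopping rule.

**Step 2: a convex proxy for the distance.** Adding $x\in\mathbb R^{d_v}$ to $w^\star_v$ changes the cascade law by
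$$\mathcal Lx=\sum_ux_u(P^u-P^\bot),$$
where $P^u$ is the law with the parent of $v$ fixed to $u$. Put
$$\Psi_{v,S}(x)=\sum_c\psi\big(P^S_{w^\star}(c),(\mathcal Lx)(c)\big).$$
By Lemma E.3, $\Psi_{v,S}$ is even and convex, is at most $2\|x\|_1$, and satisfies $\Psi_{v,S}(tx)\le t^2\Psi_{v,S}(x)$ for $t\ge1$.

Given $w'\in\mathcal W$, let $x_v=w'_v-w^\star_v$, and let $w^{(v)}$ be $w^\star$ with its $v$-th block replaced by $w'_v$. The same lemma gives
$$\tfrac14\Psi_{v,S}(x_v)\le\mathsf H_S^2(w^\star,w^{(v)})\le2\Psi_{v,S}(x_v).\tag{3}$$

**Step 3: counting batches.** For $d_v\ge1$ define the symmetric convex body
$$\mathcal K_v=\{x\in[-1,1]^{d_v}:\ \Psi_{v,S}(x)\le32\eta\text{ for every }S\text{ played so far in this pilot}\}.$$
Every $w'\in\mathcal C$ has $\mathsf H_S^2(w^\star,w')\le4\eta$ on the played sets. Lemma E.2(a) and (3) then give $x_v\in\mathcal K_v$ for all $v$.

Suppose the loop selects $S$. Then some $w'\in\mathcal C$ has $\mathsf H_S(w^\star,w')>\sqrt\rho/2=16m\sqrt\eta$. By Lemma E.2(b), some $v$ has $\mathsf H_S(w^\star,w^{(v)})>16d_v\sqrt\eta$. By (3), $\Psi_{v,S}(x_v)>(2d_v)^2\cdot32\eta$.

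So $x_v$ lies in the old $\mathcal K_v$, while $x_v/(2d_v)$ lies outside the new one. By Lemma E.4, the volume of $\mathcal K_v$ is at least halved. Since $\mathcal K_v$ always contains $[-\eta/n,\eta/n]^{d_v}$, this happens at most $d_v\log_2(n/\eta)$ times. Sum over $v$. ∎

The pilot of a phase therefore uses $\widetilde O(m^2/\eta)=\widetilde O(n^3m^5/\epsilon)$ rounds.

### B.2 Linearizing the residual of one node

**Lemma B.2.** *Let $Z_v$ and $\phi_v$ be computed at $\hat w$. If $\mathsf H_S^2(w^\star,\hat w)\le\rho$, then*
$$\mathbb E^S_{w^\star}Z_v=\phi_v(S)^\top(w^\star_v-\hat w_v)+b_v(S),\qquad|b_v(S)|\le7nd_v\rho.$$

*Proof.* Let $\tilde w$ agree with $w^\star$ at $v$ and with $\hat w$ elsewhere. Under $\tilde w$, every $Z_u$ with $u\ne v$ is centered. By (2),
$$\mathbb E_{\tilde w}Z_v=\sigma_{\tilde w}(S)-\sigma_{\hat w}(S)=\phi_v(S)^\top(w^\star_v-\hat w_v).$$
Let $X_i=\kappa^{\hat w}(p^{w^\star}-p^{\hat w})$ at the $i$-th trial of $v$, and $X_i=0$ if there is no such trial. Under both $w^\star$ and $\tilde w$, trials of $v$ succeed with probability $p^{w^\star}$. Hence
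$$b_v(S)=\sum_{i\le d_v}(\mathbb E_{w^\star}X_i-\mathbb E_{\tilde w}X_i).$$
By Lemma E.2(a), both $\mathsf H_S^2(w^\star,\tilde w)$ and $\mathsf H_S^2(\hat w,\tilde w)$ are at most $2\rho$.

Apply Lemma E.1(c) to the history just before the $i$-th trial of $v$, using the whole cascade and $Y=0$ when that trial does not occur. This gives $\mathbb E_{w^\star}X_i^2\le4n^2\rho$ and $\mathbb E_{\tilde w}X_i^2\le8n^2\rho$. By Lemma E.1(a), each summand is at most $\sqrt{2\rho}\sqrt{24n^2\rho}\le7n\rho$ in absolute value. ∎

### B.3 The weighted estimator

**Lemma B.3.** *For all $w$ and $\mathcal F$,*
$$\mathcal V_w(\mathcal F)\le2\sup_\mu\mathbb E_{S\sim\mu}U_{w,\mu}(S)\le2\sum_vd_v\max_{S\in\mathcal F}s_v^2(S)\le mn^2.$$

*Proof.* Consider the compact convex set of designs that dominate half of the uniform distribution. On this set the range of $\Lambda_v$ is fixed, so $U_{w,\mu}(S)$ is continuous and convex in $\mu$. The minimax theorem gives
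$$\mathcal V_w(\mathcal F)\le\max_\nu\min_\mu\mathbb E_{S\sim\nu}U_{w,\mu}(S),$$
where $\nu$ ranges over distributions on $\mathcal F$. Choose $\mu=(\nu+\text{uniform})/2$ and use $\nu\le2\mu$ to get the first inequality.

The second follows from $\mathbb E_\mu[u_v/s_v^2]=\mathrm{tr}(\Lambda_v^+\Lambda_v)\le d_v$. The third follows from $s_v^2\le\mathrm{Var}|A|+1/n\le n^2/2$. ∎

In particular $\widehat{\mathcal V}\le2mn^2$.

**Lemma B.4.** *Suppose $\mathsf H_S^2(w^\star,\hat w)\le\rho$ on $\mathcal F$. With conditional probability at least $1-T^{-2}$, step 4 gives $|\hat\sigma(S)-\sigma(S)|\le\epsilon$ for all $S\in\mathcal F$.*

*Proof.* Fix $S$ and put $\ell_v(S')=\phi_v(S)^\top\Lambda_v^+\phi_v(S')/s_v^2(S')$. Each repetition adds to $\sigma_{\hat w}(S)$ the average of $N$ independent copies of
$$W=\sum_v\ell_v(S')Z_v(c),\qquad S'\sim\mu,\quad c\sim P^{S'}_{w^\star}.$$
Since $\mu$ has full support,
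$$\mathbb E_\mu[\ell_v\phi_v]=\phi_v(S),\qquad\mathbb E_\mu[\ell_v^2s_v^2]=u_v(S).$$
Let $\Xi(S')=\sum_vnd_v|\ell_v(S')|$, so that $|W|\le\Xi$. Cauchy–Schwarz, $\sum_vd_v^2\le nm$ and $s_v^2\ge1/n$ give
$$\mathbb E_\mu\Xi^2\le n^4m\widehat{\mathcal V}.$$

**Bias.** By (2) and Lemma B.2, the linear terms cancel, leaving
$$|\sigma_{\hat w}(S)+\mathbb EW-\sigma(S)|=\Big|\sum_v\big(\mathbb E_\mu[\ell_vb_v]-b_v(S)\big)\Big|\le7\rho(\mathbb E_\mu\Xi+nm)\le12n^3m\rho=\frac\epsilon2.$$

**Variance.** The residuals are uncorrelated under $P^{S'}_{\hat w}$. Applying Lemma E.1(b) for each $S'$,
$$\mathbb EW^2\le2\sum_v\mathbb E_\mu[\ell_v^2s_v^2]+2\rho\,\mathbb E_\mu\Xi^2\le2\widehat{\mathcal V}(1+n\epsilon).$$

By Chebyshev's inequality, one repetition errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le n^{-k}T^{-2}$. There are at most $n^k$ feasible sets. ∎

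### B.4 Bounding the variance

**Lemma B.5.** *At the true weights, every feasible $S$ and every node $v$ satisfy*
$$\mathbb E^S_{w^\star}\big[(Z^{w^\star}_v)^2\big]\le n_v\big(\sigma(S\cup\{v\})-\sigma(S)\big)\le n_v\big(\mathrm{OPT}/k+\mathrm{gap}(S)\big).$$

*Proof.* Using the same parents, let $f=|A(S)|$ and $g=|A(S\cup\{v\})|$. Then $0\le g-f\le n_v$, and $g$ does not depend on the parent of $v$.

Consider Doob martingales along the trials of the cascade from $S$. A trial of $v$ leaves the conditional law of the other parents unchanged, so the martingale of $g$ does not move at such a trial. Hence $Z_v^{w^\star}$ is the sum of the increments of the martingale of $f-g$ over the trials of $v$. By orthogonality of increments, its second moment is at most
$$\mathrm{Var}(f-g)\le\mathbb E(g-f)^2\le n_v\,\mathbb E(g-f).$$

For the second inequality let $S'=S\cup\{v\}$. If $|S'|\le k$, then $\sigma(S')\le\mathrm{OPT}$. If $|S'|=k+1$, every node reached from $S'$ is reached from at least $k$ of its $k+1$ subsets of size $k$. Taking expectations gives $k\sigma(S')\le(k+1)\mathrm{OPT}$. ∎

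### B.5 Proof of Theorem 3.2

**Lemma B.6.** *Suppose $a\ge1$ and $\mathcal V_{w^\star}(\mathcal F)\le a+2nm\max_{S\in\mathcal F}\mathrm{gap}(S)$ for every $\mathcal F$. Then*
$$\mathrm{Reg}_T\le O(\sqrt{aKT})+\widetilde O(n^3m^5).$$

*Proof.* There are at most $T$ batches and $T$ phases. The events of Lemmas B.1 and B.4 therefore all hold with probability at least $1-2/T$. Their failure contributes at most $2n$ to the regret.

On these events an optimal set is never eliminated, and the survivors of a phase have gap at most $4\epsilon$. So every set played in the phase with accuracy $\epsilon$ has gap at most $8\epsilon$. Since $w^\star\in\mathcal C$, we have $\widehat{\mathcal V}\le2a+16nm\epsilon$.

Using also $\widehat{\mathcal V}\le2mn^2$ and $k\le n\le2m$, the regret of the phase is at most
$$8\epsilon\big(KN+\widetilde O(n^3m^5/\epsilon)\big)\le O(aK/\epsilon)+\widetilde O(n^3m^5).$$
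A completed phase lasts at least $\epsilon^{-2}$ rounds, so there are $O(\log(nT))$ phases. Sum the display over the phases with $\epsilon\ge\epsilon_0=\sqrt{aK/T}$. The remaining phases cost at most $8\epsilon_0T$ in total. ∎

Since $\mathrm{OPT}\ge k$, Lemma B.5 gives $s_v^2(S)\le n_v(2\,\mathrm{OPT}/k+\mathrm{gap}(S))$ at $w^\star$. By Lemma B.3, the hypothesis of Lemma B.6 holds with $a=4\Gamma\,\mathrm{OPT}/k$. As $K=O(k\log(nT))$, Theorem 3.2 follows. ∎

### B.6 Proof of Theorem 3.3

Let $\mathcal W$ be the IC weights that satisfy the $\gamma$ condition. Replace "the parent of $v$" by "the set of live edges into $v$". Use the coordinates $y_{uv}=-\log(1-w_{uv})$. A trial with $D=A_h\setminus A_{h-1}$ succeeds with probability $p^w=1-e^{-y_v(D)}\le1-\gamma$.

The likelihood is still a product of one factor per node. Thus (2) and Lemmas B.3, B.5 and E.2 hold with the same proofs. Three changes are needed.

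**The grid.** Let $\mathcal G$ contain all edge probabilities that are multiples of $\zeta=1/(n^2T)$. For each edge, choose a grid point in $[(1-\zeta)w^\star_{uv},(1-\zeta)w^\star_{uv}+\zeta]$. The resulting law dominates $(1-\zeta)^mP^S_{w^\star}$, and $(1-\zeta)^{mT}\ge1/4$. So Step 1 of Lemma B.1 holds.

**The linearization.** Define
$$\phi_v(S)=\mathbb E^S_w\sum_{\text{trials of }v}\kappa^w(1-p^w)\mathbf 1_D,$$
where $\mathbf 1_D$ is restricted to the in-neighbors of $v$. With $x=y^\star_v-\hat y_v$, Taylor's theorem gives
$$\big|p^{w^\star}-p^{\hat w}-(1-p^{\hat w})x(D)\big|\le\frac{x(D)^2}{2}\le\frac{(p^{w^\star}-p^{\hat w})^2}{2\gamma^2}.$$
For the $X_i$ of Lemma B.2, Lemma E.1(a,c) gives $|\mathbb E_{w^\star}X_i-\mathbb E_{\hat w}X_i|\le4n\rho$. Under $\hat w$, the Taylor remainder contributes at most $2n\rho/\gamma^2$ for each $i$. Hence
$$|\mathbb E_{w^\star}Z_v-\phi_v(S)^\top x|\le7nd_v\rho/\gamma^2.$$
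Lemma B.4 therefore holds once we set $\rho=\gamma^2\epsilon/(24n^3m)$.

**The convex proxy.** For $a,b\in[0,\log(1/\gamma)]$,
$$\gamma^2(\sqrt a-\sqrt b)^2\le\mathsf H^2\big(\mathrm{Ber}(1-e^{-a}),\mathrm{Ber}(1-e^{-b})\big)\le(\sqrt a-\sqrt b)^2.$$
The upper bound is data processing from Poisson laws with means $a$ and $b$. The lower bound uses $|e^{-a}-e^{-b}|\ge\gamma|a-b|$ and $1-e^{-a}\le a$. Put
$$\Psi_{v,S}(x)=\mathbb E^S_{w^\star}\sum_{\text{trials of }v}\psi(y^\star_v(D),x(D)).$$
It has the properties listed in Step 2 of Lemma B.1, since the sets $D$ are disjoint.

Let $e_i$ be the $P_{w^\star}^S$-expected squared Hellinger distance between the laws of the $i$-th trial of $v$ under $w^\star$ and $w^{(v)}$. Lemma E.1(c) gives $e_i\le4\mathsf H_S^2(w^\star,w^{(v)})$. Switching the trials of $v$ one at a time, from last to first, gives $\mathsf H_S(w^\star,w^{(v)})\le\sum_i\sqrt{e_i}$. With $x_v=y'_v-y_v^\star$, inequality (3) thus becomes
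$$\frac{\gamma^2}{16n}\Psi_{v,S}(x_v)\le\mathsf H^2_S(w^\star,w^{(v)})\le2n\Psi_{v,S}(x_v).$$
Set $\eta=\rho\gamma^2/(64nm)^2$. Step 3 now applies with the cube $[-1/\gamma,1/\gamma]^{d_v}$ and the threshold $128n\eta/\gamma^2$. It gives at most $m\log_2(n/(\gamma\eta))$ batches.

The pilot therefore takes $\widetilde O(n^5m^5/(\gamma^4\epsilon))$ rounds, and the argument of Section B.5 finishes the proof. ∎

## C Proof of Theorem 3.4

On an acyclic graph, the law of the final set has the form (1), with $B_v=A$ for $v\in A$ and the complementary set otherwise. The topological trials have all the properties stated in Section 2.2. So Sections B.1–B.5 apply unchanged. By Lemmas B.3 and B.6, it suffices to prove
$$\mathbb E_{S\sim\mu}U_{w,\mu}(S)\le\tfrac72kn^3\quad\text{for every }w\text{ and every design }\mu.\tag{4}$$

**Step 1: features and variances.** Let $q(S)\in\mathbb R^n$ be the vector of activation probabilities. Put $\xi_v=\mathbf 1\{v\in A\}-w_v(A)$. For $v\notin S$ let $\tau_v(S)=\mathbb E_w^S\xi_v^2\le1/4$, and for $v\in S$ let $\tau_v(S)=0$. Define
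$$J_v(S)=1+\sum_{z\notin S}w_{vz}J_z(S),\qquad J_v=J_v(\emptyset)=\sigma_w(\{v\}).$$
Then $1\le J_v(S)\le J_v\le n$.

The conditional activation probabilities of later nodes obey a linear recursion, so the trial of $v$ has $\kappa^w=J_v(S)$. Hence, for $v\notin S$,
$$Z_v=J_v(S)\xi_v,\qquad\phi_v(S)=J_v(S)\,q(S)\big|_{\text{in-neighbors of }v},\qquad s_v^2(S)\le J_v(S)^2\big(\tau_v(S)+\tfrac1n\big).$$
For $v\in S$, both $\phi_v(S)$ and $u_v(S)$ vanish.

**Step 2: a total-variance bound.** The recursion for $J_v$ gives $\sum_vJ_v\xi_v=|A|$. Seeds have $\xi_v\in[0,1]$. So the martingale sum $\sum_{v\notin S}J_v\xi_v$ is centered and lies in $[-kn,n]$. Such a variable has variance at most $kn^2$, that is,
$$\sum_vJ_v^2\tau_v(S)\le kn^2.\tag{5}$$

**Step 3: optimality of the weights.** If $\mathbb E_\mu[\ell\phi_v]=\phi_v(S)$, then Cauchy–Schwarz gives $u_v(S)\le\mathbb E_\mu[\ell^2s_v^2]$. This is the Gauss–Markov theorem. Let
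$$\Sigma_v=\mathbb E_\mu[\mathbf 1\{v\notin S'\}q(S')q(S')^\top],\qquad \mathrm{lev}_v(S')=\mathbf 1\{v\notin S'\}\,q(S')^\top\Sigma_v^+q(S').$$
For $v\notin S$ take
$$\ell(S')=\mathbf 1\{v\notin S'\}\frac{J_v(S)}{J_v(S')}\,q(S)^\top\Sigma_v^+q(S').$$
Bounding $J_v(S)\le J_v$ and averaging over $S\sim\mu$ gives
$$\mathbb E_\mu u_v\le J_v^2\,\mathbb E_\mu\big[\mathrm{lev}_v\,(\tau_v+1/n)\big].\tag{6}$$

**Step 4: the nodes share most of their leverage.** Let $\Sigma=\mathbb E_\mu qq^\top$ and $\mathrm{lev}=q^\top\Sigma^+q$. Both $\mathrm{lev}$ and $\mathrm{lev}_v$ have mean at most $n$.

Change coordinates so that $\Sigma=I$ on its range. This leaves the leverages unchanged. Then $\Sigma_v\preceq I$ and $\sum_v(I-\Sigma_v)\preceq kI$. Taking traces, the matrices $\Sigma_v$ have at most $2kn$ eigenvalues below $1/2$ in total.

Let $\mathrm{lev}'_v$ be the part of $\mathrm{lev}_v$ that comes from these eigenvalues. Then $\mathrm{lev}_v\le2\,\mathrm{lev}+\mathrm{lev}'_v$ and $\sum_v\mathbb E_\mu\mathrm{lev}'_v\le2kn$. Summing (6) over $v$ and using (5),
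$$\mathbb E_\mu U_{w,\mu}\le2n\cdot kn^2+\frac{n^2}4\cdot2kn+n^3\le\frac72kn^3.$$
This proves (4). ∎

## D Proof of the Minimax Lower Bound, Theorem 3.5

### D.1 Construction

Set
$$g=k-1,\qquad L=\Big\lfloor\frac n{8k}\Big\rfloor\ge2,\qquad M=n-4Lg-L-1,\qquad\beta=\frac L{16M},\qquad\omega=\frac\beta n.$$
Then $M\ge n/2\ge8L$ and $gL\ge n/32$.

**Ladders.** There are $g$ ladders of $4L$ nodes each. Layer $j\le L$ of ladder $i$ is $\{a_{ij},b_{ij}\}$, and layer $L+1$ has $2L$ nodes. Each node of layer $j+1$ has weight $p_j=L/(2L-j)$ from $a_{ij}$ and weight $1-p_j$ from $b_{ij}$.

**Path.** The path $r_0\to r_1\to\dots\to r_L$ has unit weights.

**Hub.** The hub has unit-weight edges to $M-1$ leaves. It receives weight $\omega$ from each ladder node and $\beta/(h+1)^2$ from $r_h$ for $h\ge1$. It leaves weight $\beta$ on $\bot$. The rest, which is at least $1-3\beta\ge\beta$, comes from $r_0$.

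The graph is acyclic, with $n$ nodes and at most $3n$ edges.

**Alternatives.** Let $\Delta=\sqrt{\beta L/T}/20$. Since $T\ge n^7$, we have $\Delta\le\omega/2$ and $gM\Delta\le1$. For $\theta\in\{0,\dots,L\}^g$ and each $i$ with $\theta_i\ge1$, change the hub's weights from $a_{i\theta_i}$ and $b_{i\theta_i}$ to $\omega+\Delta$ and $\omega-\Delta$. Write $\sigma_\theta$ for the spread, and $\sigma_0$ when $\theta=0$.

Call a seed set *canonical* if it consists of $r_0$ and one node $a_{ij}$ from each ladder.

### D.2 The gaps

**Lemma D.1.** *Under every $\theta$, a non-canonical set has gap at least $1$. A canonical set $S$ has gap $M\Delta\cdot\#\{i:\theta_i\ge1,\ a_{i\theta_i}\notin S\}$.*

*Proof.* First take $\theta=0$. Split $S$ into its parts $S_i$ in the ladders and the remainder $S_0$. Then $\sigma_0(S)\le\sum_{i\ge0}\sigma_0(S_i)$. Equality holds for canonical sets, because the hub has only one parent.

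Within its ladder, $a_{ij}$ reaches $1+p_j(4L-2j)=2L+1$ nodes in expectation. Any other single node reaches at most $2L$, and any set reaches at most $4L$. Each active ladder node contributes a further $M\omega$ through the hub. Put $\lambda=(1+M\omega)(2L+1)\le M$. Then $\sigma_0(S_i)\le\lambda|S_i|$, with slack at least $1$ unless $S_i$ is empty or a single $a_{ij}$.

The path, hub and leaves contain $L+1+M$ nodes, and
$$\sigma_0(\{r_0\})\ge L+1+M(1-2\beta)=L+1+M-L/8.$$
Checking the cases $|S_0|=0$, $|S_0|=1$ and $|S_0|\ge2$ gives
$$\sigma_0(S_0)-\lambda|S_0|\le\sigma_0(\{r_0\})-\lambda-1\qquad\text{whenever }S_0\ne\{r_0\}.$$
All canonical sets thus have value $\sigma_0(\{r_0\})+g\lambda$. Any other set has slack in one of these inequalities or uses fewer than $k$ seeds, so it is worse by at least $1$.

Now each perturbed ladder changes any spread by at most $M\Delta$. Under a canonical set, $a_{ij}$ and $b_{ij}$ are equally likely to be active unless $a_{ij}$ is a seed. So ladder $i$ adds exactly $M\Delta\,\mathbf 1\{a_{i\theta_i}\in S\}$. Both claims follow. ∎

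### D.3 The information in one cascade

Fix $i$ and the other coordinates of $\theta$. Let $P_j^S$ be the cascade law when $\theta_i=j$.

**Lemma D.2.** *For every $S$ and $j\ge1$, $\mathrm{KL}(P_0^S\|P_j^S)\le4\Delta^2/\omega$. If $S$ is canonical, then $\sum_{j=1}^L\mathrm{KL}(P_0^S\|P_j^S)\le24\Delta^2/\beta$.*

*Proof.* Reveal the parents of all nodes except the hub, which can only increase the divergence. This partitions the hub's possible parents into cells by activation time, with one cell for $\bot$ and the inactive nodes. The cascade is then determined by the cell that contains the hub's parent.

The two laws of this cell agree unless $a_{ij}$ and $b_{ij}$ lie in different cells. In that case two cell probabilities differ by $\Delta$. We bound KL by the $\chi^2$ divergence. Both cells have weight at least $\omega/2$, which proves the first claim.

Let $S$ be canonical with seed $a_{ij'}$. If $j<j'$, both nodes are inactive. If $h=j-j'\ge0$, the active nodes of layer $j$ activate at step $h$.

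Once the two nodes of a layer have the same status, so do those of all later layers. If they differ, the next pair differs with probability at most $1/2$. So the two nodes lie in different cells with probability at most $2^{-h}$. When they do, one cell contains $r_h$ and the other contains $\bot$. Therefore
$$\mathrm{KL}(P_0^S\|P_j^S)\le2^{-h}\cdot2(h+1)^2\Delta^2/\beta.$$
Finally, $\sum_{h\ge0}(h+1)^22^{-h}=12$. ∎

### D.4 Reduction to testing

We may assume that the regret is at most $n^{3/2}\sqrt T$ under every $\theta$. By Lemma D.1, this also bounds the expected number of non-canonical rounds.

Let $\mathbb P_j$ be the law of the whole interaction when $\theta_i=j$. The chain rule and Lemma D.2 give
$$\frac1L\sum_{j=1}^L\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{24T\Delta^2}{\beta L}+\frac{4\Delta^2}{\omega}n^{3/2}\sqrt T\le0.06+\frac{n^{7/2}}{100\sqrt T}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

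Let $T_{ij}$ count the canonical rounds that contain $a_{ij}$. Since $\sum_jT_{ij}\le T$,
$$\frac1L\sum_{j=1}^L\mathbb E_jT_{ij}\le\frac TL+\frac T4\le\frac{3T}4.$$
For $\theta\in\{1,\dots,L\}^g$, Lemma D.1 and $gM\Delta\le1$ show that the regret is at least $M\Delta\sum_i(T-\mathbb E_\theta T_{i\theta_i})$. Its average over these $\theta$ is at least
$$\frac{gM\Delta T}4=\frac{gL\sqrt{MT}}{320}\ge\frac{n^{3/2}\sqrt T}{15000}.\qquad∎$$

## E Auxiliary Lemmas

**Lemma E.1.** *Let $P,Q$ be laws on a finite set, and write $\mathsf H=\mathsf H(P,Q)$.*

*(a)* $|\mathbb E_PX-\mathbb E_QX|\le\mathsf H\sqrt{2\mathbb E_PX^2+2\mathbb E_QX^2}$.

*(b)* $\mathbb E_PX^2\le2\mathbb E_QX^2+2\|X\|_\infty^2\mathsf H^2$.

*(c) Let $(\mathfrak h,Y)$ be a function of the sample. Suppose $Y$ is binary, with conditional means $p(\mathfrak h)$ under $P$ and $q(\mathfrak h)$ under $Q$. Then*
$$\mathbb E_P(p-q)^2\le\mathbb E_P\mathsf H^2(\mathrm{Ber}(p),\mathrm{Ber}(q))\le4\mathsf H^2.$$

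*Proof.* For (a), write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and apply Cauchy–Schwarz. For (b), use $P\le2Q+2(\sqrt P-\sqrt Q)^2$.

In (c), the first inequality holds because total variation is at most the Hellinger distance. The middle term equals $\mathsf H^2(P_{\mathfrak h}\otimes p,P_{\mathfrak h}\otimes q)$. Insert $Q_{\mathfrak h}\otimes q$ and use the triangle inequality and data processing. ∎

**Lemma E.2 (Cut and paste, after Bar-Yossef et al., 2004).** *Given $w,w'$ and a node set $I$, let $w^I$ use $w'_v$ for $v\in I$ and $w_v$ otherwise. Then*

*(a)* $\mathsf H_S^2(w,w^I)\le2\mathsf H_S^2(w,w')$;

*(b)* $\mathsf H_S(w,w')\le\sum_v\mathsf H_S(w,w^{\{v\}})$.

*Proof.* By (1), $P_wP_{w^{I\cup I'}}=P_{w^I}P_{w^{I'}}$ for disjoint $I,I'$. Taking $I'=I^c$, the AM–GM inequality gives
$$\sqrt{P_wP_{w^I}}+\sqrt{P_{w^{I^c}}P_{w'}}\ge2\sqrt{P_wP_{w'}}.$$
Summing over cascades proves (a). The same product identity gives
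$$\mathsf H_S(w,w^{I\cup I'})=\mathsf H_S(w^I,w^{I'})\le\mathsf H_S(w,w^I)+\mathsf H_S(w,w^{I'}),$$
and (b) follows by induction. ∎

**Lemma E.3.** *For $a\ge0$, the function $\psi(a,\cdot)$ is even and convex. It satisfies $\psi(a,z)\le|z|$, and $\psi(a,tz)\le t^2\psi(a,z)$ for $t\ge1$. For $z\ge-a$,*
$$\tfrac14\psi(a,z)\le(\sqrt{a+z}-\sqrt a)^2\le2\psi(a,z).$$

*Proof.* On $z>0$ the function is increasing, with second derivative $2a^2/(a+z)^3\ge0$. This gives convexity. The next two bounds are immediate from the definition. The display holds because $(\sqrt{a+z}+\sqrt a)^2$ lies between $(a+|z|)/2$ and $4(a+|z|)$. ∎

**Lemma E.4.** *Let $\mathcal K'\subseteq\mathcal K$ be origin-symmetric convex bodies in $\mathbb R^d$. If $x\in\mathcal K$ and $x/(2d)\notin\mathcal K'$, then $\mathrm{vol}(\mathcal K')\le\mathrm{vol}(\mathcal K)/2$.*

*Proof.* By separation and symmetry, there is a unit vector $y$ with $a=\langle y,x\rangle>0$ and $|\langle y,z\rangle|\le a/(2d)$ for all $z\in\mathcal K'$. Let $\alpha$ be the $(d-1)$-dimensional volume of $\mathcal K\cap y^\perp$.

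By Brunn's theorem, no parallel section of $\mathcal K$ is larger, so $\mathrm{vol}(\mathcal K')\le\alpha a/d$. The two cones over $\mathcal K\cap y^\perp$ with apexes $\pm x$ lie in $\mathcal K$, so $\mathrm{vol}(\mathcal K)\ge2\alpha a/d$. ∎
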